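# Heavy-Tailed SGD Can Have Any Generalization Curve in the Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known stability bounds for gradient descent with $\alpha$-stable noise are non-monotonic in the tail index $\alpha$, and their shape has been offered as an explanation of experiments. We determine which shapes the stability and the generalization error themselves can take. Apart from an elementary ceiling that does not involve $\alpha$, there is no constraint. Every continuous curve below the ceiling is approximated uniformly by a strongly convex loss whose condition number is arbitrarily close to one. The same loss works for all sample sizes and for all noise scales in a given compact range. We also count how often such a curve can rise and fall in dimension $d$. The maximum has exact order $\sqrt{\log d}$ for the Euler–Maruyama scheme with a fixed step-size, and it is $d^{\Theta(1)}$ for the underlying stochastic differential equation.

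## 1 Introduction

In supervised learning one seeks a parameter $\theta\in\mathbb R^d$ with small risk $F(\theta)=\mathbb E_{x\sim\mathcal D}f(\theta,x)$. Only an i.i.d. sample $X_n=(x_1,\dots,x_n)$ is available, so one minimizes
$$\hat F(\theta,X_n)=\frac1n\sum_{i=1}^n f(\theta,x_i),$$
typically by stochastic gradient descent (SGD). The iterates of SGD can be heavy-tailed [7]. A standard model for this is the stochastic differential equation (SDE)
$$d\theta_t=-\nabla\hat F(\theta_t,X_n)\,dt+\sigma\,dL^\alpha_t, \tag{1}$$
where $L^\alpha$ is a rotationally symmetric $\alpha$-stable Lévy process. Its Euler–Maruyama discretization is
$$\theta_{t+\eta}=\theta_t-\eta\nabla\hat F(\theta_t,X_n)+\sigma(L^\alpha_{t+\eta}-L^\alpha_t),\qquad t\in\eta\mathbb Z. \tag{2}$$

The first generalization bounds for (1) improve as the tails get heavier [16], but experiments show that the relation need not be monotonic [1]. For least squares, Raj et al. [12] proved non-monotonic stability bounds, with lower bounds that match them in $\alpha$.

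Raj, Zhu, Gürbüzbalaban and Şimşekli [13] then proved $O(1/n)$ Wasserstein stability for general smooth dissipative losses. They trace the dependence of their bound on $\alpha$ to a function $g(\alpha;d)$ that decreases near $\alpha=1$ and, for large $d$, increases near $\alpha=2$. They take this as evidence that the least squares picture extends to general losses, for both (1) and (2). Later work found a phase transition in high-probability bounds [5], privacy bounds whose dimension dependence improves with heavier tails [15], and extensions to momentum [3].

Beyond quadratic losses, these conclusions about $\alpha$ are read from upper bounds. We ask whether they can be strengthened to statements about the generalization error itself, and show that they cannot. Our contributions are the following.

- We characterize all continuous curves that can be approximated by the stability and the generalization error, as functions of $\alpha$, on nearly quadratic losses satisfying the assumptions of [13]. After normalization, the only constraint is $|\text{generalization}|\le\text{stability}\le1$. Arbitrary nonnegative curves also occur when generalization is measured by the training loss, without a surrogate.
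- For the SDE, we show that polynomial dimension is necessary and sufficient. The largest number of constant-size rises and falls lies between $d^c$ and $C\sqrt d$.
- For the discretization with a fixed step-size, we show that this number is $\Theta(\sqrt{\log d})$. Thus (1) and (2) admit very different curves in high dimension.

The closest result in spirit is that of Chen, Min, Belkin and Karbasi [2], who prescribe the ascents and descents of the risk of linear regression as features are added. In our setting the loss, the data distribution and the dimension stay fixed, and only the noise changes. Our continuous-time construction uses the *Lévy ratchet* effect from physics: symmetric stable noise creates a current in an asymmetric periodic potential [4, 6, 11]. We prove the quantitative version that we need.

## 2 Notations and Technical Background

**Constants.** We fix $\kappa\in(0,1]$, a nondegenerate interval $\mathcal I=[\alpha_-,\alpha_+]\subset(1,2]$, a range of noise scales $\Sigma=[\sigma_-,\sigma_+]\subset(0,\infty)$, and $\eta\in[0,1/2]$. The value $\eta=0$ denotes the SDE. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on these choices and may change between occurrences. Derivatives are measured in operator norm.

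**Stable processes.** We write $L^\alpha_t=\sqrt2B_{S_t}$. Here $B$ is a Brownian motion and $S$ is an independent subordinator with $\mathbb Ee^{-\lambda S_t}=e^{-t\lambda^{\alpha/2}}$. Both extend to negative times. Given $S$, the coordinates of $L^\alpha$ are independent and have independent Gaussian increments. The variable $S_t$ has the law of $t^{2/\alpha}A$, where [19]
$$\mathbb EA^z=\frac{\Gamma(1-2z/\alpha)}{\Gamma(1-z)},\qquad z<\alpha/2. \tag{3}$$
In particular, $\mathbb EA^z\le C$ for $-1\le z\le1/2$.

**Stability and generalization.** Binary data suffice, so we take $\mathcal X=\{-1,1\}$. Let $\mu_{X_n}$ be the invariant law of the dynamics. Write $X_n\cong\hat X_n$ if the datasets differ in one entry. For a test loss $\ell$ with population risk $R$ and empirical risk $\hat R$, define
$$\mathrm{Stab}_n(\alpha)=\frac n2\sup_{X_n\cong\hat X_n}\mathcal W_1(\mu_{X_n},\mu_{\hat X_n}),\qquad \mathrm{Gen}^\ell_n(\alpha)=n\,\mathbb E\big[R(\theta)-\hat R(\theta,X_n)\big],$$
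where $\theta\sim\mu_{X_n}$ and $\mathcal W_1$ is the 1-Wasserstein distance.

We call $\ell$ *admissible* if $h_\ell=\frac12(\ell(\cdot,-1)-\ell(\cdot,1))$ is 1-Lipschitz. This includes every 1-Lipschitz surrogate. For admissible $\ell$, the difference $R-\hat R$ is integrable even if $R$ is not.

## 3 Main Results

We first describe the class of losses and its ceiling. We then treat the SDE, deduce that no shape constraint holds, and turn to the discretization. All proofs are in the Appendix.

### 3.1 Assumptions

**Assumption 1.** The function $f(\cdot,x)$ is $C^3$, and for all $\theta,x,\hat x$,
$$I\preceq\nabla^2f(\theta,x)\preceq(1+\kappa)I,\qquad \|\nabla^3f(\theta,x)\|\le\kappa,$$
$$\|\nabla f(0,x)\|\le1,\qquad\|\nabla f(\theta,x)-\nabla f(\theta,\hat x)\|\le|x-\hat x|.$$

Let $\mathcal F_d$ be the set of such losses on $\mathbb R^d$. Each of them is itself admissible. Each also satisfies the assumptions of [13], with dissipativity imposed on the drift $-\nabla f$. In the notation of that paper, $K=0$, $m=B=K_2=1$, $K_1=L=1+\kappa$ and $M=\kappa$.

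The usual contraction argument for strongly convex losses [8, 18] gives the ceiling.

**Proposition 2.** For $f\in\mathcal F_d$, admissible $\ell$ and any $\mathcal D$, we have $|\mathrm{Gen}^\ell_n|\le\mathrm{Stab}_n\le1$.

For $f=\frac12\|\theta-x\mathbf e\|^2$ with a unit vector $\mathbf e$ and uniform data, $\mathrm{Stab}_n=\mathrm{Gen}^f_n=1$ for every $\alpha$. When $\kappa$ is small, every loss in $\mathcal F_d$ has almost the same Hessian as this one.

### 3.2 Continuous-Time Dynamics

**Theorem 3.** Let $\eta=0$, $\Lambda\ge1$ and $\varepsilon\in(0,1/2]$. Let $s:\mathcal I\to[0,1]$ and $q:\mathcal I\to[-1,1]$ be $\Lambda$-Lipschitz. For every $d\ge(\Lambda/\varepsilon)^C$ there are $f\in\mathcal F_d$ and a bounded 1-Lipschitz surrogate $\ell$ such that, for uniform $\mathcal D$,
$$|\mathrm{Stab}_n(\alpha)-s(\alpha)|\le\varepsilon,\quad|\mathrm{Gen}^f_n(\alpha)-s(\alpha)^2|\le\varepsilon,\quad|\mathrm{Gen}^\ell_n(\alpha)-q(\alpha)s(\alpha)|\le\varepsilon \tag{4}$$
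for all $\alpha\in\mathcal I$, $\sigma\in\Sigma$ and $n\ge1$.

The loss does not depend on $\alpha$, $\sigma$ or $n$. In particular, the curves persist under any recalibration $\sigma=\sigma(\alpha)\in\Sigma$ of the noise.

The proof rests on the fact that a single high-dimensional iterate can reveal $\alpha$. We add a tiny ratchet potential to $d-1$ coordinates. It shifts their average by an amount that depends on $\alpha$, and comparing two ratchet frequencies eliminates $\sigma$. The resulting estimate of $\alpha$ varies so slowly with $\theta$ that it can be placed inside the loss with almost no effect on the Hessian. There it sets how strongly the last coordinate responds to the data.

We next ask how complicated a curve can be in a given dimension.

**Definition 4.** A function $\phi$ on $\mathcal I$ has $k$ *swings* if there are $\alpha_0<\dots<\alpha_k$ such that the differences $\phi(\alpha_i)-\phi(\alpha_{i-1})$ alternate in sign and have absolute value at least $1/2$. Let $\mathsf N_\eta(d)$ be the largest number of swings of $\mathrm{Stab}_n$ or $\mathrm{Gen}^\ell_n$, over all $f\in\mathcal F_d$, admissible $\ell$, $\mathcal D$, $n$ and fixed $\sigma\in\Sigma$.

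**Theorem 5.** If $\alpha_+<2$ and $d\ge C$, then $d^{\,c}\le\mathsf N_0(d)\le C\sqrt d$.

### 3.3 Infeasibility of Shape Constraints

**Corollary 6.** Let $\eta=0$, and fix $n$ and $\sigma$. A pair $(s,\gamma)$ of continuous functions on $\mathcal I$ is a uniform limit of pairs $(\mathrm{Stab}_n,\mathrm{Gen}^\ell_n)$, with $f\in\bigcup_d\mathcal F_d$ and $\ell$ admissible, if and only if
$$|\gamma|\le s\le1.$$

Hence the assumptions of [13] imply neither monotonicity on any subinterval, nor unimodality, nor any restriction on the location of the best tail index. Any ranking of finitely many tail indices, including the Gaussian one, is realized by the generalization error of a single loss. This does not contradict the upper bounds of [13]. It shows that their shape does not carry over to the quantities they bound.

### 3.4 Discrete-Time Dynamics

**Theorem 7.** Let $\eta\in(0,1/2]$.

(i) Theorem 3 holds with the dimension requirement replaced by $d\ge\exp(C\Lambda^2/\varepsilon^2)$. Corollary 6 holds unchanged.

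(ii) If $\alpha_+<2$ and $d\ge C$, then
$$c\sqrt{\log d}\le\mathsf N_\eta(d)\le C\sqrt{\log d}.$$

Here and in Theorem 5, the lower bound is attained by $\mathrm{Stab}_n$ and $\mathrm{Gen}^f_n$ simultaneously, for every $n$.

The order $\sqrt{\log d}$ has a statistical explanation. The chain forgets all but its last $O(\log d)$ noise vectors. Each of them carries a bounded amount of information about $\alpha$, since its coordinates share one random variance. Conversely, we show that a suitable quadratic potential stores the last $c\log d$ variances in the current iterate. The iterate therefore determines $\alpha$ to precision $1/\sqrt{\log d}$ and no better.

## 4 Conclusion

Even on nearly quadratic losses, stability and generalization can depend on the tail index in any continuous way allowed by Proposition 2. What limits the number of swings is the dimension, and the limit is polynomial for the SDE but of order $\sqrt{\log d}$ for its discretization. Our losses are built for the purpose, and we do not suggest that they are typical. They show that an explanation of the observed curves must use more than smoothness, dissipativity or strong convexity.

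**Future directions.** We have not determined the exponent of $\mathsf N_0(d)$, or upper bounds on the number of swings when $\mathcal I$ contains $2$. Noise with independent stable coordinates is also left open.

## A Background on Contractive Dynamics

To treat (1) and (2) together, let $\dot v_t$ mean $(v_{t+\eta}-v_t)/\eta$ when $\eta>0$. Define an average over the past by
$$\mathcal M[a]=\int_0^\infty e^{-t}a_{-t}\,dt\quad(\eta=0),\qquad\mathcal M[a]=\sum_{j\ge1}\eta(1-\eta)^{j-1}a_{-j\eta}\quad(\eta>0).$$

Suppose that $\dot v_t=-H_tv_t+b_t$ with symmetric $I\preceq H_t\preceq2I$. We call $b$ the *forcing*. The homogeneous equation contracts at rate $1$ when $\eta=0$, and by the factor $1-\eta$ per step otherwise. If $\sup_t\mathbb E\|v_t\|<\infty$, variation of constants gives
$$\|v_0\|\le\mathcal M[\|b\|]\quad\text{a.s.} \tag{5}$$
Below, $H_t$ is always the average of a Hessian along a segment.

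Let $Z$ solve the dynamics for the potential $\frac12\|\theta\|^2$ with the same noise as $\theta$. It is rotationally symmetric and stable with bounded scale, so $\mathbb E\|Z_t\|\le C\sqrt d$. The difference $\theta-Z$ has forcing $-\nabla\hat F(0,X_n)+(I-H_t)Z_t$. Hence solutions started at $0$ satisfy
$$\mathbb E\|\theta_t\|\le C\sqrt d. \tag{6}$$
By contraction, they converge in $L^1$ as the starting time tends to $-\infty$. The limit is the *stationary solution*. It is a function of the past noise, has law $\mu_{X_n}$, and satisfies (6).

## B Proofs of Main Results

For $X_n\cong\hat X_n$ and Lipschitz $h$, put
$$\Delta_h(\alpha)=\frac n2\big(\mu_{X_n}(h)-\mu_{\hat X_n}(h)\big).$$
By duality, $\mathrm{Stab}_n$ is the supremum of $\Delta_h$ over neighboring datasets and 1-Lipschitz $h$.

### B.1 Proof of Proposition 2

The difference of the two stationary solutions driven by the same noise has forcing of norm at most $2/n$. By (5), it has norm at most $2/n$. Thus $\mathrm{Stab}_n\le1$.

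Let $x'$ be a fresh data point and let $\pi_1=\mathcal D(\{1\})$. By symmetry of the algorithm in the data,
$$\mathrm{Gen}_n^\ell=n\,\mathbb E[\ell(\theta,x')-\ell(\theta,x_1)]=4\pi_1(1-\pi_1)\,\mathbb E\,\Delta_{h_\ell}. \tag{7}$$
In the last expression the two datasets have first entries $1$ and $-1$, and the expectation is over their common entries. Hence $|\mathrm{Gen}^\ell_n|\le\mathrm{Stab}_n$. ∎

### B.2 Proof of Theorem 3, Corollary 6 and Theorem 7(i)

The construction uses a potential from whose invariant law $\alpha$ can be estimated robustly.

**Definition 8.** A *$(\tau,K)$-gauge* on $\mathbb R^N$, with $K\ge1$, consists of a $C^3$ potential $U$ and a map $\hat\alpha:\mathbb R^N\to\mathcal I$ with the following two properties. First,
$$\nabla U(0)=0,\qquad(1+\tfrac\kappa4)I\preceq\nabla^2U\preceq(1+\tfrac{3\kappa}4)I,\qquad\|\nabla^3U\|\le\tfrac\kappa2.$$
Second, for all $\alpha\in\mathcal I$ and $\sigma\in\Sigma$, a stationary sample $Y$ of the dynamics with potential $U$ satisfies $\mathbb E\,\mathrm{err}(Y)\le\tau$, where
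$$\mathrm{err}(y)=\sup\big\{|\hat\alpha(y')-\alpha|:\ \|y'-y\|<\sqrt N/K\big\}.$$

The function $\mathrm{err}$ is lower semicontinuous, so $\hat\alpha$ need not be measurable.

Let $N=d-1$, $\delta=c\varepsilon\le\kappa/16$ and $\tau=\delta/\Lambda$. Lemmas 11 and 12 provide a $(\tau,K)$-gauge for every $N\ge K$. We have $K\le\tau^{-C}$ if $\eta=0$, and $K\le e^{C/\tau^2}$ if $\eta>0$. In both cases the assumed bound on $d$ ensures
$$N\ge4(\Lambda K)^6\delta^{-8}. \tag{8}$$

**Step 1: a slowly varying estimator.** Set
$$\tilde\alpha(y)=\inf_{y'}\big\{\hat\alpha(y')+K\|y-y'\|/\sqrt N\big\}.$$
This function takes values in $\mathcal I$ and is $K/\sqrt N$-Lipschitz. Since $\mathcal I$ has length less than $1$, it satisfies $|\tilde\alpha(y)-\alpha|\le\mathrm{err}(y)$.

Let $r=\delta/(\Lambda K)$ and let $G$ be a standard Gaussian vector. For $\phi\in\{s,q\}$, put $p_\phi(y)=\mathbb E\,\phi(\tilde\alpha(y+rG))$. Then
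$$|p_\phi|\le1,\qquad |p_\phi(y)-\phi(\alpha)|\le\delta+\Lambda\,\mathrm{err}(y).$$
By Gaussian integration by parts, the derivatives of $p_\phi$ of orders $1,2,3$ have norm at most $2\Lambda K/(r^2\sqrt N)$. By (8), this is at most $\delta^2$.

**Step 2: the loss.** Write $\theta=(y,u)\in\mathbb R^N\times\mathbb R$, and define
$$g_\phi(\theta)=(1-\delta)\,p_\phi(y)\,\frac{\sin\delta u}{\delta},$$
$$f(\theta,x)=U(y)+\frac{1+4\delta}2u^2-x\,g_s(\theta),\qquad\ell(\theta,x)=-x\,g_q(\theta).$$
The product rule gives $\|\nabla_yg_\phi\|\le\delta$, $\|\nabla g_\phi\|\le1$, $\|\nabla^2g_\phi\|\le4\delta$ and $\|\nabla^3g_\phi\|\le8\delta$. Therefore $f\in\mathcal F_d$, and $\ell$ is bounded and 1-Lipschitz. Moreover $h_f=g_s$ and $h_\ell=g_q$.

**Step 3: the response to one data point.** The empirical risk depends on the data only through their mean $m$. For $m\in[-1,1]$, let $\theta^m$ be the corresponding stationary solutions, all driven by the same noise. By (5), $\|\theta^m_t-\theta^{m'}_t\|\le|m-m'|$.

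For $m=0$ the drift decouples, so $\theta^0=(Y,u^0)$, where $Y$ is the stationary solution for $U$. By (6) in dimension one, $\mathbb E|u^0_t|\le C$. Let $\mathbf e$ be the last basis vector. Since $\partial_ug_\phi=(1-\delta)p_\phi(y)\cos\delta u$, Steps 1 and 2 give
$$\mathbb E\sup_{\|\theta-\theta_t^0\|\le1}\|\nabla g_\phi(\theta)-\phi(\alpha)\mathbf e\|\le7\delta+\delta\,\mathbb E|u_t^0|+\Lambda\tau\le C\delta. \tag{9}$$

Take neighboring datasets with $m-m'=2/n$, and let $w=\frac n2(\theta^m-\theta^{m'})$. Then $\|w_t\|\le1$ and
$$\dot w_t=-H_tw_t+\nabla g_s(\theta^{m'}_t),\qquad\|H_t\mathbf e-\mathbf e\|\le8\delta.$$
Thus $w-s(\alpha)\mathbf e$ has forcing $\nabla g_s(\theta_t^{m'})-s(\alpha)H_t\mathbf e$. By (5) and (9),
$$\mathbb E\|w_0-s(\alpha)\mathbf e\|\le C\delta. \tag{10}$$

**Step 4: the curves.** For 1-Lipschitz $h$, we have $|\Delta_h|\le\mathbb E\|w_0\|\le s(\alpha)+C\delta$. The choice $h(\theta)=u$ gives $\Delta_h\ge s(\alpha)-C\delta$. Hence $\mathrm{Stab}_n=s+O(\delta)$.

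The segment from $\theta_0^{m'}$ to $\theta_0^m$ lies within distance $1$ of $\theta_0^0$. So (9) and (10) yield
$$\Delta_{g_\phi}=\mathbb E\int_0^1\big\langle\nabla g_\phi(\theta_0^{m'}+2aw_0/n),w_0\big\rangle\,da=\phi(\alpha)s(\alpha)+O(\delta).$$
Together with (7) for $\pi_1=1/2$, this proves (4) once the constant in $\delta=c\varepsilon$ is small enough.

In Corollary 6, necessity is Proposition 2. For sufficiency, put $q=\gamma/(s+\varepsilon)$. This function is continuous, with $|q|\le1$ and $|qs-\gamma|\le\varepsilon$. Approximate $s$ and $q$ by piecewise linear interpolation and apply (4). The argument is the same for $\eta>0$. ∎

### B.3 Proof of Theorem 5 and Theorem 7(ii)

For the lower bounds, let $s$ zigzag between $0$ and $1$ with $k$ linear pieces of equal length. Apply (4) with $q=1$, $\varepsilon=1/4$ and $\Lambda=k/(\alpha_+-\alpha_-)$. This gives $k$ swings once $d\ge(Ck)^C$ if $\eta=0$, and once $d\ge e^{Ck^2}$ if $\eta>0$.

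For the upper bounds, put $\mathsf L_d=\sqrt d$ if $\eta=0$, and $\mathsf L_d=\sqrt{\log d}$ if $\eta>0$.

**Proposition 9.** Let $\alpha_+<2$, $d\ge2$ and $f\in\mathcal F_d$. For neighboring datasets, 1-Lipschitz $h$ and $\alpha,\alpha'\in\mathcal I$,
$$|\Delta_h(\alpha)-\Delta_h(\alpha')|\le C\sqrt\epsilon,\qquad\text{where }\epsilon=\mathsf L_d|\alpha-\alpha'|+d^{-c}.$$

By duality and (7), the same bound holds for $\mathrm{Stab}_n$ and $\mathrm{Gen}^\ell_n$. For $d\ge C$, each swing therefore takes an interval of length at least $c/\mathsf L_d$. This gives $\mathsf N_\eta(d)\le C\mathsf L_d$.

*Proof of Proposition 9.* We may assume that $\epsilon\le1$. By truncation, we may also assume that $h$ is bounded.

**Step 1: bounded test functions.** We claim that, for bounded Lipschitz $\phi$,
$$|\Delta_\phi|\le C\|\phi\|_\infty. \tag{11}$$
This is a total variation bound of the kind studied in [15].

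Let $\eta>0$. The last step adds the same independent noise to two points at distance at most $2/n$. Given its variance $V$, this noise is Gaussian. The total variation distance is therefore at most $C\,\mathbb EV^{-1/2}/n\le C/n$.

Let $\eta=0$, and let $P_t$ be the semigroup for $X_n$. For a $C^1$ drift with bounded derivative and $\phi\in C^1_b$, Theorem 1.1 of [17] states that
$$\nabla_vP_t\phi=\frac1{\sqrt2\sigma}\,\mathbb E\Big[\frac{\phi(\theta_t)}{S_t}\int_0^t\langle J_av,dB_{S_a}\rangle\Big],$$
where $J_a$ is the Jacobian of the flow. Here $\|J_a\|\le1$. The Itô isometry given $S$, together with (3), shows that $P_t\phi$ is $Ct^{-1/\alpha}\|\phi\|_\infty$-Lipschitz. This extends to bounded Lipschitz $\phi$ by mollification.

Write $\mu,\hat\mu$ for the two invariant laws. Then
$$\mu(\phi)-\hat\mu(\phi)=(\mu-\hat\mu)(P_1\phi)+\sum_{t=1/2,\,1/4,\dots}(\hat\mu P_t-\hat\mu)(P_t\phi).$$
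Coupling by the same noise gives $\mathcal W_1(\mu,\hat\mu)\le2/n$ and $\mathcal W_1(\hat\mu P_t,\hat\mu)\le2t/n$. Since $\sum_tt^{1-1/\alpha}\le C$, the claim follows.

**Step 2: reduction to a coupling.** Let $r\in(0,1]$. Lasry–Lions regularization [10] gives a 1-Lipschitz function $h_r$ with $|h-h_r|\le r$ whose gradient is $1/r$-Lipschitz. By (11), replacing $h$ with $h_r$ changes $\Delta_h$ by at most $Cr$.

Let $\theta,\hat\theta$ be the stationary solutions for the two datasets, driven by $L^\alpha$. Put $w=\frac n2(\theta-\hat\theta)$, so that $\|w_t\|\le1$. Define $\theta',w'$ in the same way from $L^{\alpha'}$.

If $x,\hat x$ are the differing data points, then $\dot w=-\Phi(\theta,w)$, where
$$\begin{aligned}\Phi(\theta,w)&=\tfrac n2\big(\nabla\hat F(\theta,X_n)-\nabla\hat F(\theta-2w/n,\hat X_n)\big)\\&=\tfrac12\big(\nabla f(\theta,x)-\nabla f(\theta,\hat x)\big)+\int_0^1\nabla^2\hat F(\theta-2aw/n,\hat X_n)\,w\,da.\end{aligned}$$
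The first line shows that $\Phi(\theta,w)-\Phi(\theta,w')=H(w-w')$ with $I\preceq H\preceq2I$. The second shows that, for $\|w\|\le1$, $\Phi$ is bounded by $3$ and is 2-Lipschitz in $\theta$.

Put $\rho_t=1\wedge\|\theta_t-\theta'_t\|$. Under any coupling of the two noises, (5) gives $\|w_0-w_0'\|\le6\mathcal M[\rho]$. Since
$$\Delta_{h_r}(\alpha)=\mathbb E\int_0^1\langle\nabla h_r(\theta_0-2aw_0/n),w_0\rangle\,da,$$
we obtain
$$|\Delta_h(\alpha)-\Delta_h(\alpha')|\le Cr+\frac Cr\big(\mathbb E\rho_0+\mathcal M[\mathbb E\rho]\big). \tag{12}$$

**Step 3: the coupling.** Choose the mesh $\delta=\eta$ if $\eta>0$, and $\delta=d^{-(2+\alpha_+)/4}$ if $\eta=0$. Let $T$ be the least multiple of $\delta$ exceeding $\log d$.

Consider the $2T/\delta$ grid increments of each noise in $[-2T,0]$. By Lemma 13, their joint laws are within total variation distance
$$C\sqrt{T/\delta}\,(1+|\log\delta|)\,|\alpha-\alpha'|\le C\mathsf L_d|\alpha-\alpha'|.$$
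Couple these increments maximally, and draw the rest of each process from its conditional law. Let $\mathcal E$ be the event that the increments agree, and let $t\in[-T,0]$.

If $\eta>0$, then on $\mathcal E$ we have $\|\theta_t-\theta'_t\|\le e^{-T}\|\theta_{-2T}-\theta'_{-2T}\|$. By (6), the right side has mean at most $Cd^{-1/2}$.

If $\eta=0$, put $D=\sigma(L^\alpha-L^{\alpha'})$. On $\mathcal E$, this process vanishes at the grid points. Hence, for $a\in[-2T,0]$,
$$\mathbb E\|D_a\|1_{\mathcal E}\le C\sqrt d\,\delta^{1/\alpha_+}\le Cd^{-c},$$
where we used $\alpha_+<2$. The process $\theta-\theta'-D$ has forcing $-H_aD_a$. Variation of constants from time $-2T$ gives $\mathbb E\|\theta_t-\theta'_t\|1_{\mathcal E}\le Cd^{-c}$.

In both cases $\mathbb E\rho_t\le C\epsilon$ on $[-T,0]$. Earlier times have total weight at most $1/d$ in $\mathcal M$. Taking $r=\sqrt\epsilon$ in (12) finishes the proof. ∎

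## C Technical Lemmas

The first lemma computes the ratchet shift. All coordinates share the subordinator $S$, so we need the shift conditionally on $S$. Put $\beta=(\alpha_--1)/8$ and $\chi=2^{2-\alpha}-1$.

**Lemma 10.** Let $\xi\ge C$, $\sigma\in[\sigma_-/2,\sigma_+]$ and $\psi(y)=\cos\xi y-\cos2\xi y$. The stationary solution of the scalar equation
$$dy_t=\big(-y_t+\xi^{-6}\psi(y_t)\big)dt+\sigma\,dL_t^\alpha$$
satisfies
$$\mathbb E\,\big|4\sigma^{2\alpha}\xi^{16+2\alpha}\,\mathbb E[y_0\mid S]-\chi\big|\le C\xi^{-\beta}.$$

*Proof.* Put $\nu=(\sigma\xi)^\alpha$. Write $\psi(y)=\sum_jc_je^{\mathsf ij\xi y}$, with $c_{\pm1}=\frac12$ and $c_{\pm2}=-\frac12$. We have $y=Z+D$, where
$$Z_t=\sigma\int_{-\infty}^te^{-(t-v)}dL_v^\alpha,\qquad D_t=\xi^{-6}\int_{-\infty}^te^{-(t-v)}\psi(y_v)\,dv.$$
Given $S$, the process $Z$ is centered Gaussian. With $\varphi_t(k)=\mathbb E[e^{\mathsf iky_t}\mid S]$, it follows that
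$$\mathbb E[y_0\mid S]=\xi^{-6}\sum_jc_j\,\mathcal M[\varphi_\cdot(j\xi)]. \tag{13}$$

**Expansion.** For $-\infty\le r<t$, define
$$E_{r,t}(k)=\exp\Big(-\sigma^2k^2\int_{(r,t]}e^{-2(t-v)}dS_v\Big)\in[0,1].$$
This is the conditional characteristic function of $\sigma\int_r^te^{-(t-v)}dL_v^\alpha$. Its mean is
$$\mathbb EE_{r,t}(k)=\exp\big(-|\sigma k|^\alpha(1-e^{-\alpha(t-r)})/\alpha\big). \tag{14}$$

As $r$ runs from $-\infty$ to $t$, the quantity
$$Z_t+e^{-(t-r)}D_r=e^{-(t-r)}y_r+\sigma\int_r^te^{-(t-v)}dL_v^\alpha$$
moves from $Z_t$ to $y_t$ with derivative $\xi^{-6}e^{-(t-r)}\psi(y_r)$. The two terms on the right are independent given $S$. Differentiating $e^{\mathsf ik(\cdot)}$ along this path and conditioning on $S$ gives
$$\varphi_t(k)=E_{-\infty,t}(k)+\mathsf i\,\xi^{-6}\sum_jc_j\int_0^\infty ke^{-a}E_{t-a,t}(k)\,\varphi_{t-a}(ke^{-a}+j\xi)\,da.$$

Substitute this identity into (13) three times. Four terms result.

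- The term with prefactor $\xi^{-6}$ has $L^1$ norm $O(e^{-c\nu})$, by (14).
- The term with prefactor $\xi^{-12}$ is purely imaginary.
- The term with prefactor $\xi^{-18}$ is the main term.
- The remainder is $O(\xi^{-24}\xi^3)$, because $|\varphi|\le1$ and all frequencies are $O(\xi)$.

Take real parts and use $\nu^2\le C\xi^4$. Up to an error $O(1/\xi)$ in $L^1$, we get $\nu^2\xi^{16}\,\mathbb E[y_0\mid S]=\mathcal M[\Xi]$, where
$$\Xi_t=-\frac{\nu^2}{\xi^2}\sum_{j_1,j_2,j_3}c_{j_1}c_{j_2}c_{j_3}\int_0^\infty\!\!\int_0^\infty k_1k_2\,e^{-a-b}\,E_{t-a,t}(k_1)\,E_{t-a-b,t-a}(k_2)\,E_{-\infty,t-a-b}(k_3)\,da\,db$$
and
$$k_1=j_1\xi,\qquad k_2=k_1e^{-a}+j_2\xi,\qquad k_3=k_2e^{-b}+j_3\xi.$$

**Localization.** Let $t_*=\xi^{\beta-\alpha}$. Then $\nu t_*=\sigma^\alpha\xi^\beta$ and $\xi t_*\le\xi^{-7\beta}$. By (14), one of the three factors $E$ has mean at most $e^{-c\xi^\beta}$ in each of the following cases.

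- If $a>t_*$, it is the first factor.
- If $a\le t_*$ and $j_1+j_2=0$, it is the third, since $|k_3|\ge\xi/2$.
- If $a\le t_*<b$ and $j_1+j_2\ne0$, it is the second, since $|k_2|\ge\xi/2$.
- If $a,b\le t_*$ and $j_1+j_2+j_3\ne0$, it is the third, since $|k_3|\ge\xi/2$.

These cases contribute $O(\xi^{-\beta})$ in $L^1$.

In the remaining case, $a,b\le t_*$ and $j_1+j_2+j_3=0$, so $|k_3|\le C\xi t_*$. By (14), replacing the third factor with $1$ costs at most $C(\nu t_*)^2\xi t_*\le C\xi^{-5\beta}$ in $L^1$.

Call the resulting stationary process $\tilde\Xi_t$. It is bounded by $C\xi^{2\beta}$ and depends only on the increments of $S$ in $(t-2t_*,t]$. Therefore
$$\operatorname{Var}\mathcal M[\tilde\Xi]\le Ct_*\xi^{4\beta}=C\xi^{5\beta-\alpha}\le C\xi^{-2\beta}.$$

**The mean.** The two remaining factors are independent, and $k_2=(j_1+j_2)\xi(1+O(t_*))$. By (14), their means are $e^{-\nu|j_1|^\alpha a}$ and $e^{-\nu|j_1+j_2|^\alpha b}$, up to factors $1+O(\nu t_*^2)$. Integrating over $a$ and $b$ gives
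$$\mathbb E\tilde\Xi_t=-\sum_{j_1+j_2+j_3=0}c_{j_1}c_{j_2}c_{j_3}\frac{j_1(j_1+j_2)}{|j_1|^\alpha|j_1+j_2|^\alpha}+O(\xi^{-\beta}).$$
The triples in the sum are $\pm(1,1,-2)$, $\pm(1,-2,1)$ and $\pm(-2,1,1)$. Each has $c_{j_1}c_{j_2}c_{j_3}=-1/8$. The fractions equal $2^{1-\alpha}$, $-1$ and $2^{1-\alpha}$, respectively. Hence $\mathbb E\tilde\Xi_t=\chi/4+O(\xi^{-\beta})$, which with the variance bound proves the lemma. ∎

**Lemma 11.** Let $\eta=0$ and $\tau\in(0,1/2]$. There is $K\le\tau^{-C}$ such that a $(\tau,K)$-gauge exists on $\mathbb R^N$ for every $N\ge K$.

*Proof.* Let $\xi$ be large and let $K=\xi^{42}$. Split the coordinates into two blocks, each of size at least $N/3$, with frequencies $\xi_1=\xi$ and $\xi_2=2\xi$. Set
$$U(y)=\Big(1+\frac\kappa2\Big)\sum_{b=1}^2\ \sum_{i\in\text{block }b}\Big(\frac{y_i^2}2-\xi_b^{-7}\big(\sin\xi_by_i-\tfrac12\sin2\xi_by_i\big)\Big).$$
For $\xi\ge C$, this potential has the derivative bounds of Definition 8.

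A time change removes the factor $1+\kappa/2$ and replaces $\sigma$ by a value in $[\sigma_-/2,\sigma_+]$, which we again call $\sigma$. Each coordinate then follows the equation in Lemma 10.

Let $z_b(y)$ be $4\xi_b^{20}$ times the average of $y$ over block $b$. Define errors $e_1(y),e_2(y)$ by
$$z_1=\Omega(\chi+e_1),\qquad z_2=Q\Omega(\chi+e_2),\qquad\Omega=\sigma^{-2\alpha}\xi^{4-2\alpha}\ge c,\qquad Q=4^{2-\alpha}.$$
Given $S$, the coordinates of $Y$ in a block are i.i.d. Their conditional standard deviation has mean at most $C$, because each is a bounded perturbation of the conditionally Gaussian variable $Z_0$. Moving $Y$ by less than $\sqrt N/K$ changes a block average by at most $2/K$. Lemma 10 therefore gives
$$\mathbb E\sup_{\|y-Y\|<\sqrt N/K}|e_b(y)|\le C\xi^{-\beta}+C\xi^{20}(N^{-1/2}+K^{-1})\le C\xi^{-\beta}.$$

Put $\omega=\xi^{-\beta/3}$. With probability at least $1-C\omega$, we have $|e_1|,|e_2|\le\omega^2$ throughout the ball. On this event, since $Q-1\le3\chi$,
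$$|(z_2+\omega)-Q(z_1+\omega)|\le C\omega(\Omega\omega+\chi).$$
We also have $z_1+\omega\ge c(\Omega\omega+\chi)$. Indeed, if $\chi\ge\omega$, then $z_1\ge\Omega\chi/2$. If $\chi<\omega$, then $2-\alpha\le2\omega$, so $\Omega\le C$ and $z_1+\omega\ge\omega/2$. Consequently
$$\frac{z_2+\omega}{z_1+\omega}=4^{2-\alpha}+O(\omega).$$

Let $\hat\alpha$ be the projection onto $\mathcal I$ of $2-\log_4\frac{z_2+\omega}{z_1+\omega}$, and let $\hat\alpha=\alpha_-$ where this is undefined. Then $\mathbb E\,\mathrm{err}(Y)\le C\omega$. It remains to take $\xi=(C/\tau)^{3/\beta}$. ∎

In discrete time a quadratic potential suffices.

**Lemma 12.** Let $\eta>0$ and $\tau\in(0,1/2]$. There is $K\le e^{C/\tau^2}$ such that a $(\tau,K)$-gauge exists on $\mathbb R^N$ for every $N\ge K$.

*Proof.* Let $k\ge2$ be an integer and let $C_1$ be a large constant. Put $\zeta=e^{-C_1k}$, $p=\lceil1/\zeta\rceil$ and $K=\zeta^{-5}$. The set
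$$J=\{(1-\eta a)^2:\ 1+\kappa/4\le a\le1+3\kappa/4\}$$
is a nondegenerate compact interval in $(0,1)$. Choose $p$ points $r_i=(1-\eta a_i)^2$ forming a $\zeta$-net of $J$. Split the coordinates into $p$ blocks, each of size at least $N/(2p)$. Let $U$ be the diagonal quadratic form with curvature $a_i$ on block $i$.

Let $V_0,V_1,\dots$ be the conditional variances of the past noise vectors, most recent first. They are i.i.d. copies of $2\sigma^2\eta^{2/\alpha}A$. Given these variances, the coordinates of $Y$ in block $i$ are i.i.d. centered Gaussians with variance $P(r_i)$, where
$$P(z)=\sum_{j\ge0}V_jz^j.$$

**A good event.** By (3) and Markov's inequality, with probability at least $1-C/k$,
$$V_j\le k^2(j+1)^4\quad\text{for all }j,\qquad V_j\ge k^{-2}\quad\text{for }j<2k. \tag{15}$$
In that case $P(r_i)\le Ck^2$.

Let $\hat P_i(y)$ be the mean square of $y$ over block $i$. Given variances satisfying (15), Chebyshev's inequality shows that $|\hat P_i(Y)-P(r_i)|\le k^2\zeta/2$ for all $i$, except with probability $Cp^2/(N\zeta^2)\le C\zeta$. Moving $Y$ by less than $\sqrt N/K$ changes $\hat P_i^{1/2}$ by at most $\sqrt{2p}/K\le2\zeta^4$. So, with probability at least $1-C/k$, we have both (15) and
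$$|\hat P_i(y)-P(r_i)|\le k^2\zeta\qquad\text{for all }i\text{ and all }y\text{ with }\|y-Y\|<\sqrt N/K. \tag{16}$$

**Recovering the variances.** Given $y$, choose any sequence $V'$ such that
$$0<V'_j\le k^2(j+1)^4\ \text{ for all }j,\qquad \Big|\hat P_i(y)-\sum_jV'_jr_i^j\Big|\le k^2\zeta\ \text{ for all }i.$$
If there is none, put $\hat\alpha(y)=\alpha_-$. On the good event, $V$ itself is such a sequence for every $y$ in the ball.

Work on the good event, and let $D(z)=\sum_j(V'_j-V_j)z^j$. Fix $0<r_-<\min J$ and $\max J<r_+<1$. On the disc $|z|\le r_+$, we have $|D|,|D'|\le Ck^2$. By (16) and the net property, $|D|\le Ck^2\zeta$ on $J$.

We now use the two-constants theorem [14]. It states that if a holomorphic function is bounded by $M$ on this disc and by $M\zeta$ on $J$, then it is bounded by $M\zeta^{\omega(z)}$ at $z$. Here $\omega(z)$ is the harmonic measure of $J$ in the disc slit along $J$.

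On the circle $|z|=r_-$ we have $\omega(z)\ge c$. For $C_1$ large, Cauchy's estimate gives
$$|V'_j-V_j|\le Ck^2\zeta^c\,r_-^{-j}\le k^{-3}\qquad(j<2k).$$
By (15), it follows that $|\log V_j'-\log V_j|\le2/k$ for $j<2k$.

**Estimating $\alpha$.** We use the classical method of logarithmic moments [19]. The statistic
$$\Upsilon(V)=\frac1k\sum_{j=0}^{k-1}(\log V_{2j}-\log V_{2j+1})^2$$
has a law that does not depend on $\sigma$. By (3), its variance is at most $C/k$, and its mean is
$$2\operatorname{Var}\log A=\frac{\pi^2}3\Big(\frac4{\alpha^2}-1\Big).$$
On the good event, $|\Upsilon(V')^{1/2}-\Upsilon(V)^{1/2}|\le4/k$.

Let $\hat\alpha(y)$ be the projection onto $\mathcal I$ of $2(1+3\Upsilon(V')/\pi^2)^{-1/2}$. This expression is Lipschitz both in $\Upsilon$ and in $\Upsilon^{1/2}$, and it equals $\alpha$ at the mean of $\Upsilon(V)$. Hence $\mathbb E\,\mathrm{err}(Y)\le C/\sqrt k$. It remains to take $k=\lceil C/\tau^2\rceil$. ∎

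The last lemma bounds the information that the noise carries about $\alpha$, in any dimension.

**Lemma 13.** Let $\alpha_+<2$ and $\delta>0$. The laws of $k$ independent copies of $L^\alpha_\delta$ and of $L^{\alpha'}_\delta$ are within total variation distance $C\sqrt k\,(1+|\log\delta|)\,|\alpha-\alpha'|$.

*Proof.* We have $L^\alpha_\delta=\sqrt{2S_\delta}\,G$ in law, with $G$ an independent standard Gaussian vector. It therefore suffices to compare copies of $S_\delta$.

Let $a=\alpha/2$. Let $\vartheta$ be uniform on $(0,\pi)$, and let $W$ be an independent standard exponential variable. Kanter's representation [9] states that, in law,
$$\log S_\delta=m_a(\vartheta)-\frac{1-a}a\log W,$$
$$m_a(\vartheta)=\frac{\log\delta-\log\sin\vartheta}a+\log\sin a\vartheta+\frac{1-a}a\log\sin\big((1-a)\vartheta\big).$$
Given $\vartheta$, this is a Gumbel location-scale family. The standard Gumbel law has finite Fisher information for location and scale.

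The parameter $a$ ranges over a compact subset of $(0,1)$. Hence the scale $(1-a)/a$ is bounded below and has bounded derivative, and
$$|\partial_am_a(\vartheta)|\le C(1+|\log\delta|+|\log\sin\vartheta|).$$
The function $\log\sin$ is square integrable on $(0,\pi)$. So $k$ copies of $(\vartheta,\log S_\delta)$ have Fisher information at most $Ck(1+|\log\delta|)^2$ about $\alpha$.

By Cauchy–Schwarz, the $\alpha$-derivative of their joint density has $L^1$ norm at most the square root of this quantity. Integrating from $\alpha$ to $\alpha'$ proves the lemma. ∎
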